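# Lower Bounds for Dynamic Collision Counting over Separately Built Hash Tables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collision counting replaces the long compound functions of Locality-Sensitive Hashing (LSH) by separate tables that are combined at query time. The index is small, but its worst-case query bound is at least linear in the number n of objects. We prove that linear cost is unavoidable. In our model each table is an arbitrary data structure, of unlimited size, on its own hash values. Queries are adaptive, have unlimited computation, and may fetch n/10 objects for free.

Suppose the tables use independent Gaussian projections, and the dimension is at least a fixed polynomial in log n and the total number of projections. With at most k projections per table, c-approximate NN search must read $\Omega(n/c^k)$ bits. For fixed k, static concatenation matches this up to a logarithmic factor. For C2LSH the bound is $\Omega(n/c)$, already in dimension $O(\log^3 n)$. For $n^u$ tables with $u\le 1/(2c^2-1)$, each mapping its projections arbitrarily to n buckets, the lower bound is the trade-off curve of Andoni, Laarhoven, Razenshteyn and Waingarten, who proved it for algorithms that scan lists of points.

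Both results extend to tables that share functions along a forest, with a loss exponential in its depth. For arbitrarily overlapping tables, each on a constant number of bit-sampling functions, we prove an $\Omega(\sqrt n)$ bound on bits read plus objects fetched.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**Keywords:** Nearest Neighbor Search, Collision Counting, Cell-Probe Lower Bounds

## 1. INTRODUCTION

LSH [11, 6] answers c-approximate nearest neighbor (NN) queries in sublinear time. It concatenates about log n hash functions into one key and builds polynomially many tables on such keys. The size of this index is its main drawback.

Gan, Feng, Fang and Ng [9] proposed to postpone the concatenation. Their method, C2LSH, builds one table for each of $m=O(\log n)$ single functions and looks for objects that collide with the query in at least l tables. In effect, $\binom ml$ compound functions are available at the price of m tables. The query bound, however, is $O(d\log n+n\log n)$ in dimension d.

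Is this cost caused by the counting algorithm, or by the decision to build the tables separately? A better algorithm might skip through lists, add up precomputed sketches of buckets, or use objects already fetched to choose its next probe. Existing lower bounds do not exclude such methods. Bounds on LSH exponents [16, 18, 2] constrain only the hash functions. General cell-probe bounds [19] are at most logarithmic in n. The polynomial bound of Andoni et al. [1] assumes that a query scans explicit lists of points, and McCauley [15] has beaten that bound by storing the lists implicitly.

In this paper, we show that the cost is caused by the separation. Consider one near object hidden among n random far ones, with independent keys in different tables. If no single table is likely to raise the odds of the near object by more than a factor K, then every algorithm must read $\Omega(n/K)$ bits or fetch a constant fraction of the database. This holds even when the tables together determine the answer almost surely. There is no further dependence on the number of tables.

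For Euclidean space, this gives two polynomial lower bounds. The first shows that reading only $n^{1-\delta}$ bits requires $\delta\log_c n-O(1)$ projections to be combined in one table before the query arrives. The second shows that the curve of [1], up to its balanced point, governs the *number* of tables, however they are stored and searched.

The bounds use no hardness conjecture and no limit on space. They do restrict preprocessing: hash functions are chosen independently of the data, and each table sees only its own hash values. They also need dimension at least cubic in the total number of projections. They do not cover proximity graphs or general data-dependent indexes.

Section 2 defines the model, and Section 3 states the main lemma. Section 4 derives the lower bounds, and Section 5 applies them to existing methods. Related work is discussed in Section 6, and Section 7 concludes.

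## 2. PRELIMINARIES

### 2.1 Problem Settings

A database is a list $o_1,\dots,o_n\in\mathbb R^d$, and $c>1$ is the approximation ratio. In the $(R,c)$-NN problem, some object is promised to lie within distance R of the query q, and an object within distance cR must be returned. Any c-approximate NN method solves this problem, so we prove lower bounds for it.

We require success probability at least 1/3 for every database and query. Any smaller positive constant can be raised to 1/3 by a constant number of independent copies.

### 2.2 Table Indexes

*Definition 1.* A *table index* is given by a rooted forest with L nodes and depth D, where roots have depth 1. Node j carries a key function $h_j$, chosen by public randomness independently of the database. *Column j* is the list $(h_j(o_1),\dots,h_j(o_n))$. *Table j* is an arbitrary function of the public randomness and of the columns on the path from the root to j.

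The query algorithm knows q and the public randomness. It computes for free and adaptively performs two kinds of operations:

- A *probe* asks any yes/no question about the columns of one table.
- A *fetch* reveals one object completely.

It makes at most T probes and V fetches. The returned object counts as fetched.

All functions are assumed measurable. Reading a w-bit cell or page costs w probes, so a lower bound T gives a cell-probe or I/O lower bound T/w, with no restriction on space.

When D = 1 we call the tables *separate*. Larger depth allows compound functions with shared prefixes, or a first-level partition common to all tables. A *bucket* of table j is a possible value of the tuple of keys on the path to j.

### 2.3 Gaussian Indexes, E2LSH and C2LSH

*Definition 2.* A table index is *Gaussian* if $h_j(o)=f_j(G_jo)$, where the $G_j$ are independent matrices of fixed sizes with independent $N(0,1)$ entries. The $f_j$ are arbitrary and may depend on all the public randomness. Each matrix row is a *projection*, and m denotes the total number of projections.

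The basic function of [6] is $\lfloor(a\cdot o+b)/w\rfloor$, for Gaussian a and b uniform in $[0,w)$. Objects at distance s collide with probability
$$p(s)=\frac1s\sqrt{\frac2\pi}\int_0^w e^{-t^2/2s^2}\Big(1-\frac tw\Big)\,dt. \tag{1}$$

E2LSH builds each table on k such functions, and C2LSH builds each on one. Both are Gaussian indexes with separate tables. Since $f_j$ may be the identity, the model also includes virtual rehashing, query-centered buckets, and any data-dependent organization of a table's own projections.

## 3. THE LIMIT OF DYNAMIC COMBINATION

### 3.1 Planted Rows and Evidence

We first remove the geometry. Let $Z=(Z_{ij})$ be a matrix with one row per object and one column per node. Each entry has two distributions, $P_{ij}$ and $Q_{ij}$, with likelihood ratio $\ell_{ij}=dQ_{ij}/dP_{ij}$.

In the *planted row problem*, an index I is chosen uniformly. Given I, the entries are independent. They have law $Q_{ij}$ in row I and law $P_{ij}$ elsewhere. The algorithm knows these laws and probes tables as in Definition 1. A fetch reveals a row, and the algorithm succeeds if it fetches row I.

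The *evidence* of table j for row i is the product of $\ell_{ij'}(Z_{ij'})$ over the nodes $j'$ on the path to j. Define
$$\varepsilon(K)=\Pr[\text{some table has evidence greater than }K\text{ for row }I].$$

**LEMMA 1.** *For every $K\ge1$, an algorithm with T probes and V fetches solves the planted row problem with probability at most*
$$\varepsilon(K)+\frac Vn+9^D\sqrt{\frac{KT}{n}}.$$

PROOF. See Appendix A. □

For example, suppose each separate table records k independent collision indicators, of mean $p_1$ for the near object and $p_2<p_1$ for the others. Evidence never exceeds $(p_1/p_2)^k$. Success 1/3 with $V\le n/10$ therefore needs $T=\Omega(n(p_2/p_1)^k)$. This is the expected number of false positives of static LSH with $p_1^{-k}$ tables.

### 3.2 Counting vs. Multi-Probing

Multi-probe LSH [14] retrieves promising buckets and checks their contents, without combining information across tables. On planted instances with separate tables, this strategy is competitive with every algorithm.

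**LEMMA 2.** *Let D = 1, and suppose the laws $P_j,Q_j$ do not depend on the row. Suppose an algorithm with $T\ge1$ probes and V fetches succeeds with probability s. For every $0<\delta<1$, there is a fixed set of buckets that contains the planted row with probability at least $s-V/n-\delta$, and contains $O(T\delta^{-2}\ln(2/\delta))$ other entries in expectation.*

PROOF. Put $K=\delta^2n/(81T)$. If $K<1$, take all buckets of one table. Otherwise Lemma 1 gives $\varepsilon(K)\ge s-V/n-\delta$.

Let $e_j=Q_j(\ell_j>K)$. Go through the tables, taking the buckets with $\ell_j>K$, until the sum of the $e_j$ reaches $\ln(1/\delta)$ or no table remains. By independence, the planted row is included with probability at least $\min(\varepsilon(K),1-\delta)$. Since $P_j(\ell_j>K)\le e_j/K$, the expected number of other entries is at most $n(1+\ln(1/\delta))/K$. □

## 4. THEORETICAL ANALYSIS

### 4.1 From Euclidean Space to Planted Rows

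Once the matrices are fixed, different projections of a random object are not exactly independent. We restore independence by revealing a small part of each projection.

Let G stack all the $G_j$, and put $\Sigma=GG^{\mathsf T}/d$. With probability at least $1-2e^{-t^2/2}$, all singular values of G lie within $\sqrt m+t$ of $\sqrt d$ [7]. Assume $d\ge C_0m^3$ for a large absolute constant $C_0$, and put $\eta=11\sqrt{m/d}$. Taking t = 4, with probability at least 0.99 we have
$$\|\Sigma-\mathrm{Id}\|\le\eta,\qquad\text{where }\sqrt{2\eta m}\le0.01. \tag{2}$$
Call such a G *good*, and put $\nu=1-\eta\ge1/2$.

Let $g_1,\dots,g_n$ be independent $N(0,\mathrm{Id}/d)$ vectors. For good G, we can extend the probability space so that
$$Gg_i=W_i+\sqrt\nu\,\xi_i,\qquad W_i\sim N(0,\Sigma-\nu\,\mathrm{Id}),\quad \xi_i\sim N(0,\mathrm{Id}),$$
with all $W_i$ and $\xi_i$ independent. By (2), $E\|W_i\|^2\le2\eta m$.

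Both of our hard instances have the form
$$o_I=\alpha q+\beta g_I,\qquad o_i=\sigma g_i\quad(i\ne I), \tag{3}$$
where $\beta,\sigma>0$, and q, I and the $g_i$ are independent. Condition on the public randomness, on q, and on all $W_i$. Then I is still uniform. Given I, the keys depend on disjoint blocks of the $\xi_i$, so they form a planted row problem.

**LEMMA 3.** *Suppose that in (3), with probability at least 0.99, $o_I$ is within R of q and all other objects are farther than cR. Let $K\ge1$, and suppose that whenever G is good, the mean of $\varepsilon(K)$ over q and the $W_i$ is at most 0.02. Then any correct $(R,c)$-NN algorithm with $V\le n/10$ has*
$$T\ge \frac{n}{36\cdot81^D K}.$$

PROOF. Run the algorithm on the planted row problem. When it fetches row i, draw an object from the conditional law of a far object given $W_i$ and the revealed keys. This simulation is exact until row I is requested, at which point it has succeeded.

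When the distances are as stated, a correct answer requires fetching $o_I$. Allowing 0.01 each for bad G and bad distances, Lemma 1 gives
$$\tfrac13\le0.01+0.01+0.02+0.1+9^D\sqrt{KT/n}.$$
The last term is thus at least 1/6. □

### 4.2 Bound on the Length of Compound Functions

**THEOREM 1.** *There is an absolute constant C with the following property. Consider a Gaussian index of depth D with m projections, in which each table depends on at most k projections. Let $d\ge C(m^3+k^2\log n)$. If the index solves $(R,c)$-NN with $V\le n/10$, then*
$$T=\Omega\big(81^{-D}\,n/c^k\big).$$
*In particular, separate tables require $T=\Omega(n/c^k)$.*

PROOF. We may take every $f_j$ to be the identity, since this only strengthens the probes. By scaling, let $R=1+1/(4k)$. In (3), take q = 0, $\beta=1$ and $\sigma=c(1+1/k)$.

By Gaussian norm concentration, all $\|g_i\|$ lie within $1/(4k)$ of 1 with probability at least 0.99. Since $(1+1/k)(1-1/(4k))>R$, the distance condition of Lemma 3 holds.

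Consider a table with $r\le k$ projections, and let W be the corresponding part of $W_I$. Its planted law is $N(W,\nu\,\mathrm{Id})$ and its far law is $N(\sigma W,\sigma^2\nu\,\mathrm{Id})$. At the point $W+z$, the evidence is
$$\sigma^r\exp\left(\frac{\|z-(\sigma-1)W\|^2/\sigma^2-\|z\|^2}{2\nu}\right).$$
The maximum of the numerator over z is $(\sigma-1)^2\|W\|^2/(\sigma^2-1)\le\|W\|^2$. Every table therefore has evidence at most $e\,c^k\exp(\|W_I\|^2)$.

By Markov's inequality, $\|W_I\|^2>1$ has probability at most $2\eta m<0.02$. Apply Lemma 3 with $K=e^2c^k$. □

**Observation 1.** *For fixed k and separate tables, Theorem 1 is tight up to a factor $O(\log n)$.*

PROOF. Take R = 1 and $w=1/\sqrt k$. By (1), $p(c)/p(1)\le e^{w^2/2}/c$. Build $L=\lceil2/p(1)^k\rceil$ E2LSH tables, a number depending only on k. A near object is missed with probability at most $e^{-2}$. The expected number of far entries retrieved is at most $Lnp(c)^k\le5n/c^k$.

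Stop after $\lfloor15n/c^k\rfloor+1$ entries. The search succeeds with probability at least $1-e^{-2}-1/3>1/3$ and uses $O((L+n/c^k)\log n)$ probes. If $c^k\ge200$ and n is large, it makes at most n/10 fetches.

For a fixed c with $c^k<200$, use C2LSH with a sufficiently small constant false-positive fraction. It needs a number of tables depending only on c [9], and n probes to each table reveal all collisions. □

### 4.3 Bound on the Number of Tables

We now allow any number of projections per table and limit only the number of buckets. The hard instance is the standard one: independent random objects, and a query that is a noisy copy of one of them.

**THEOREM 2.** *Fix $c>1$ and $1-1/c^2<\alpha<1$. There is a constant $C=C(c,\alpha)$ with the following property. Consider a Gaussian index of depth D with m projections and L tables, each with at most B buckets. Let $d\ge C(m^3+\log n)$. If the index solves $(R,c)$-NN with $V\le n/10$, then for every $0<\theta\le1/\alpha$,*
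$$T\ge\frac{n}{36\cdot81^D\,(100L)^{1/\theta}B^{\psi}},\qquad \psi=\frac{\alpha^2(1+\theta)}{1+\alpha^2\theta}.$$
*In particular, $\theta=1/\alpha$ gives $T=\Omega(81^{-D}n/(LB)^\alpha)$.*

PROOF. In (3), take $q\sim N(0,\mathrm{Id}/d)$, $\beta=\sqrt{1-\alpha^2}$ and $\sigma=1$. The squared distances from q concentrate at $2(1-\alpha)$ for $o_I$ and at 2 for the other objects. Their ratio exceeds $c^2$, so after scaling the distance condition of Lemma 3 holds.

Fix the public randomness with G good, and fix I and $W_I$. The projections of the planted object are
$$Go_I=W_I+\sqrt\nu\,(\alpha y+\beta\xi_I),\qquad y=\frac{Gq-(1-\beta)W_I/\alpha}{\sqrt\nu}.$$
Under the far law they would be $W_I+\sqrt\nu\,\xi_I$.

First suppose y is exactly standard Gaussian. Through the map $x\mapsto W_I+\sqrt\nu x$, the buckets of one table partition $\mathbb R^m$ into at most B sets A. Let $\gamma(A)$ be the standard Gaussian measure of A, and discard null sets. The far law gives A probability $\gamma(A)$. The planted law gives it probability $U_\alpha1_A(y)$, where $U_\alpha f(y)=Ef(\alpha y+\beta\xi)$.

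Gaussian hypercontractivity [17] states that $\|U_\alpha f\|_{1+\theta}\le\|f\|_{1+\alpha^2\theta}$. Hence the evidence X of this table for the planted row satisfies
$$EX^\theta=\sum_A\gamma(A)^{-\theta}\|U_\alpha1_A\|_{1+\theta}^{1+\theta}\le\sum_A\gamma(A)^{1-\theta\psi}\le B^{\theta\psi}.$$
The last step is concavity, since $1-\theta\psi=(1-\alpha^2\theta^2)/(1+\alpha^2\theta)\in[0,1]$.

Put $K=(100L)^{1/\theta}B^\psi$. By Markov's inequality and a union bound, some evidence exceeds K with probability at most 0.01.

It remains to correct the law of y. Since $(1-\beta)/\alpha\le1$, its mean has squared norm at most $2\|W_I\|^2$. Its covariance $\Sigma/\nu$ has eigenvalues in $[1,1+4\eta]$. Its relative entropy from the standard Gaussian is therefore at most $\|W_I\|^2+4m\eta^2$, which has mean at most $4\eta m$.

By Pinsker's and Jensen's inequalities, the correction is at most $\sqrt{2\eta m}\le0.01$ on average. Lemma 3 completes the proof. □

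**COROLLARY 1.** *Fix $c>1$ and $0\le u\le1/(2c^2-1)$. Consider Gaussian indexes with $B\le n^{1+o(1)}$, $L\le n^{u+o(1)}$, $D=o(\log n)$ and $d=\omega(m^3+\log n)$. If they solve $(R,c)$-NN with $V\le n/10$ and $T\le n^{\rho+o(1)}$, then*
$$c^2\sqrt\rho+(c^2-1)\sqrt u\ \ge\ \sqrt{2c^2-1}.$$

PROOF. Theorem 2 gives
$$\rho\ge\frac{1-\alpha^2}{1+\alpha^2\theta}-\frac u\theta.$$
By continuity this also holds at $\alpha=1-1/c^2$, for all $0<\theta\le1/\alpha$. Put $\beta=\sqrt{1-\alpha^2}$.

For $u>0$, choose $\theta=\sqrt u/(\alpha(\beta-\alpha\sqrt u))$. This is admissible because $u\le(1-\alpha)/(1+\alpha)$. For u = 0, let $\theta\to0$. In both cases $\sqrt\rho\ge\beta-\alpha\sqrt u$, and multiplying by $c^2$ gives the claim. □

### 4.4 Arbitrarily Overlapping Compound Functions

One could also materialize every k-wise combination of a base. Such overlaps do not form a forest. We prove a weaker polynomial bound for them, using the family that samples a coordinate of a binary vector [11].

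**THEOREM 3.** *Let $0<p_2<1$, $k\ge1$, $t=\lceil k/p_2\rceil$ and $s=\binom tk$. Consider databases in $\{0,1\}^t$ in which every object either equals q or agrees with q on at most a $p_2$ fraction of the coordinates. Allow a probe to ask any yes/no question about any k coordinate columns. If an algorithm finds an object equal to q with probability at least 1/3 whenever one exists, then*
$$T+tV=\Omega\big(\sqrt n/(s2^s)\big).$$
*For fixed k and $p_2$, this is $\Omega(\sqrt n)$.*

PROOF. In s-party number-on-the-forehead disjointness, there are s vectors in $\{0,1\}^n$, and each player sees all but its own. The players must decide whether some position is 1 in every vector. Randomized protocols with error 1/3 need $\Omega(\sqrt n/(s2^s))$ bits [21].

Index the players and their vectors $x_S$ by the k-subsets S of the t coordinates. Let q be the all-ones vector, and set
$$o_i(a)=\bigwedge_{S\not\ni a}x_S(i).$$
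If $x_S(i)=1$ for all S, then $o_i=q$. If some $x_S(i)=0$, then $o_i$ vanishes outside S, so it agrees with q in at most $k\le p_2t$ places.

The columns in S do not depend on $x_S$, so player S can answer any probe to them. A fetch takes t such answers. Since the returned object is fetched, the players can check it. Three independent runs therefore solve disjointness with error below 1/3. □

## 5. CONSEQUENCES FOR EXISTING METHODS

Table 1 applies Theorem 1 to several index designs. Each bound holds for every query algorithm over the given projections that makes at most n/10 fetches. It remains valid if arbitrary auxiliary structures are added to each table.

**Table 1: Bits read from the index, in the dimensions of Theorem 1**

| Design | Projections per table | Lower bound |
|---|---|---|
| MedRank [8], C2LSH [9], QALSH [10] | 1 | $\Omega(n/c)$ |
| R2LSH [13] | 2 | $\Omega(n/c^2)$ |
| SRS [22], with one table | k | $\Omega(n/c^k)$ |
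| E2LSH [6], multi-probe LSH [14], LSB-forest [23], with independent tables | k | $\Omega(n/c^k)$ |

For fixed c, C2LSH has $m=O(\log n)$, so its bound holds in dimension $O(\log^3n)$. Its worst-case query bound is thus within a polylogarithmic factor of the best possible for its design. With pages of w bits, it needs $\Omega(n/(cw))$ index reads unless it fetches more than a tenth of the database.

## 6. RELATED WORK

Motwani et al. [16] and O'Donnell et al. [18] bound the quality of LSH families. Andoni and Razenshteyn [2] treat data-dependent families of limited description length. Pestov [20] gives lower bounds for exact search in metric trees. Panigrahy et al. [19] obtain unrestricted cell-probe bounds, of order $\log n/\log\log n$ at near-linear space.

The closest result is that of Andoni et al. [1]. They attain the curve in Corollary 1 with space $n^{1+u+o(1)}$ and prove it optimal for list-of-points structures. Our use of hypercontractivity follows theirs. The two models are incomparable. Theirs allows dependent lists and lower dimension, but charges for scanning each selected list. Ours requires independent projections, but allows arbitrary encodings, adaptivity and unlimited space. In particular, it covers inverting each independent LSH table separately, as in the black-box scheme of McCauley [15].

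The proof of Lemma 1 uses the information method of Bar-Yossef et al. [3]. Lemma 5 below is a form of Jayram's Hellinger inequality [12], which Braverman et al. [4] used for distributed estimation. For D = 1, bounded likelihood ratios and no fetched information, Lemma 1 is essentially a consequence of their distributed data processing inequality. Dagan and Shamir [5] give related bounds for detecting correlations. The additions here are adaptive fetches of unbounded information, columns shared along a forest, and the reduction from NN indexing.

## 7. CONCLUSION

In the worst case, combining separately built tables at query time cannot replace static concatenation. For independent Gaussian projections in sufficiently high dimension, compound functions of length k force $\Omega(n/c^k)$ bits to be read. The known LSH trade-off, up to its balanced point, also constrains the number of tables under any query algorithm.

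Two cases remain open. For arbitrary overlaps of constant arity, we prove only $\Omega(\sqrt n)$, and only for bit sampling. We prove nothing when the projections outnumber the dimensions.

## 8. REFERENCES

[1] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*, 2017.

[2] A. Andoni and I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. In *SoCG*, 2016.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 68, 2004.

[4] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

[5] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. In *COLT*, 2018.

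[6] M. Datar, N. Immorlica, P. Indyk, and V. S. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. In *SoCG*, 2004.

[7] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[8] R. Fagin, R. Kumar, and D. Sivakumar. Efficient similarity search and classification via rank aggregation. In *SIGMOD*, 2003.

[9] J. Gan, J. Feng, Q. Fang, and W. Ng. Locality-sensitive hashing scheme based on dynamic collision counting. In *SIGMOD*, 2012.

[10] Q. Huang, J. Feng, Y. Zhang, Q. Fang, and W. Ng. Query-aware locality-sensitive hashing for approximate nearest neighbor search. *PVLDB*, 9, 2015.

[11] P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *STOC*, 1998.

[12] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

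[13] K. Lu and M. Kudo. R2LSH: A nearest neighbor search scheme based on two-dimensional projected spaces. In *ICDE*, 2020.

[14] Q. Lv, W. Josephson, Z. Wang, M. Charikar, and K. Li. Multi-probe LSH: Efficient indexing for high-dimensional similarity search. In *VLDB*, 2007.

[15] S. McCauley. Improved space-efficient approximate nearest neighbor search using function inversion. arXiv:2407.02468, 2024.

[16] R. Motwani, A. Naor, and R. Panigrahy. Lower bounds on locality sensitive hashing. In *SoCG*, 2006.

[17] E. Nelson. The free Markoff field. *J. Functional Analysis*, 12, 1973.

[18] R. O'Donnell, Y. Wu, and Y. Zhou. Optimal lower bounds for locality sensitive hashing (except when q is tiny). arXiv:0912.0250, 2009.

[19] R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. In *FOCS*, 2010.

[20] V. Pestov. Lower bounds on performance of metric tree indexing schemes for exact similarity search in high dimensions. arXiv:0812.0146, 2008.

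[21] A. A. Sherstov. Communication lower bounds using directional derivatives. *JACM*, 61, 2014.

[22] Y. Sun, W. Wang, J. Qin, Y. Zhang, and X. Lin. SRS: Solving c-approximate nearest neighbor queries in high dimensional Euclidean space with a tiny index. *PVLDB*, 8, 2014.

[23] Y. Tao, K. Yi, C. Sheng, and P. Kalnis. Efficient and accurate nearest neighbor and closest pair search in high dimensional space. *ACM TODS*, 35, 2010.

## APPENDIX

## A. PROOF OF LEMMA 1

Fix the algorithm's coins, and assume it never fetches a row twice. After it stops, let it fetch all remaining rows in order. These extra fetches do not count toward success. Let $\tau_i$ be the history at the moment when row i is about to be revealed. It determines whether row i was requested before the stop.

The *null law* draws every entry independently from $P_{ij}$. All expectations and mutual informations $\mathcal I$ below refer to this law, with natural logarithms.

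Write $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. The distance H is a metric, does not increase under marginalization, and is at least the total variation distance. Also $H^2\le\mathrm{KL}$.

We first show that fetches add nothing to the information budget.

**LEMMA 4.** *For independent rows $Z_1,\dots,Z_n$, and an algorithm that fetches rows and asks at most T arbitrary yes/no questions,*
$$\sum_i\mathcal I(Z_i;\tau_i)\le T\ln2.$$

PROOF. Given the history, the unfetched rows have their product law conditioned on an event. Almost surely this event has probability $p>0$. Let $\Psi=\ln(1/p)$, which is zero at the beginning and at the end.

A question raises the conditional mean of $\Psi$ by the entropy of its answer, which is at most ln 2.

Suppose row i is fetched and has value z. Then p is replaced by the probability $p_z$ of the corresponding section, and $\Psi$ falls by $\ln(p_z/p)$. The ratio $p_z/p$ is the density of the law of $Z_i$ given $\tau_i$ with respect to its prior. So the expected fall is $\mathcal I(Z_i;\tau_i)$. Summing all the changes proves the lemma. □

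**LEMMA 5.** *Let $X_1,\dots,X_r\ge0$ satisfy $E\prod_{j\in S}X_j=1$ for every subset S. Then*
$$E\Big(\sqrt{\textstyle\prod_jX_j}-1\Big)^2\le12\sum_jE\big(\sqrt{X_j}-1\big)^2.$$

PROOF. Put $\varphi_j=(X_j-1)^2/(X_j+1)$ and $\Phi=\sum_jE\varphi_j$. Then $\Phi\le2\sum_jE(\sqrt{X_j}-1)^2$.

Let $Y=\prod_j\frac{1+X_j}2$, so that $EY=1$. We have
$$\ln\frac{1+X_j}2\ge\frac{X_j-1}{X_j+1}=\frac{X_j-1}2-\frac{\varphi_j}2.$$
Together with $\sqrt Y\ge1+\frac12\ln Y$, this gives
$$E(\sqrt Y-1)^2=2-2E\sqrt Y\le-E\ln Y\le\Phi/2.$$

Next, $\prod_jX_j=Y^2M$, where
$$M=\prod_j\Big(1-\frac{(X_j-1)^2}{(X_j+1)^2}\Big),\qquad 0\le1-\sqrt M\le\min\Big(1,\sum_j\varphi_j\Big).$$
Using $Y\le2+2(\sqrt Y-1)^2$, we obtain
$$E\Big(\sqrt{\textstyle\prod_jX_j}-1\Big)^2=2E\big[Y(1-\sqrt M)\big]\le4\Phi+2\Phi.$$
The bound on $\Phi$ completes the proof. □

**Step 1: Truncating the evidence.** Attach to each entry a flag that the algorithm ignores. Under the null law the flags are independent uniform bits.

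Generate a modified planted row i from the roots downward. At a node j with no flagged ancestor, draw the key from $Q_{ij}$. If the resulting evidence is at most K, keep the key and set the flag to 0. Otherwise set the flag to 1 and redraw the key from $P_{ij}$. Below a flagged node, use the null law.

The keys change only if some evidence exceeds K. Averaged over i, the modification therefore changes the success probability by at most $\varepsilon(K)$.

Fix i and write $\tau=\tau_i$. Let $r_j$ be the conditional density of the modified entry j, given its ancestors in row i, with respect to the null law. There are three cases:

- With no flagged ancestor and flag 0, $r_j$ is $2\ell_{ij}$ if the evidence is at most K, and zero otherwise.
- With no flagged ancestor and flag 1, $r_j\le2$.
- With a flagged ancestor, $r_j=1$.

Let $w_j$ be the product of these densities over the strict ancestors of j. Since $K\ge1$, in all cases
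$$w_jr_j\le K':=2^DK. \tag{4}$$

**Step 2: One node.** Let $A_j$ denote the full columns of the strict ancestors of j. They determine $w_j$, and $E[r_j\mid A_j]=1$. Put
$$\lambda_j=E[r_j\mid\tau,A_j],\qquad J_{ij}=\mathcal I(Z_{ij};\tau\mid A_j).$$

Let f be the density of $Z_{ij}$ given $(\tau,A_j)$ with respect to its null law, and integrate against that law. When $w_j>0$, the Cauchy–Schwarz inequality and (4) give
$$(\lambda_j-1)^2\le\int r_j^2(\sqrt f+1)^2\int(\sqrt f-1)^2\le\frac{2K'}{w_j}(\lambda_j+1)\int f\ln f.$$
Since $(\sqrt\lambda-1)^2\le(\lambda-1)^2/(\lambda+1)$, it follows that
$$E\big[w_j(\sqrt{\lambda_j}-1)^2\big]\le2K'J_{ij}. \tag{5}$$

**Step 3: One subtree.** Let $S_j$ be the product of the densities r over the subtree rooted at j. Put
$$\Lambda_j=E[S_j\mid\tau,A_j],\qquad a_j=E\big[w_j(\sqrt{\Lambda_j}-1)^2\big].$$
We claim that
$$a_j\le4K'J_{ij}+24\sum_{j'\text{ child of }j}a_{j'}. \tag{6}$$

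Fix $A_j$ and column j. Divide the remaining columns into blocks: one for each child subtree, and one for all the other columns. These blocks are independent, and each probe depends on at most one of them. A fetch can be viewed as revealing entries one at a time. By induction on the history, the blocks remain independent given $\tau$.

Consequently, for any set F of children,
$$E\Big[\prod_{j'\in F}S_{j'}\ \Big|\ \tau,A_j,\text{column }j\Big]=\prod_{j'\in F}\Lambda_{j'}.$$
This product has mean 1 given $A_j$ and column j. So Lemma 5 applies conditionally to the variables $\Lambda_{j'}$.

Now condition on $A_j$ alone, and consider the three laws of $\tau$ with densities 1, $\lambda_j$ and $\Lambda_j$. The last two are marginals of laws of $(\tau,\text{column }j)$ with densities $r_j$ and $r_j\prod_{j'}\Lambda_{j'}$. The triangle inequality and marginalization give
$$a_j\le2E\big[w_j(\sqrt{\lambda_j}-1)^2\big]+2E\Big[w_jr_j\Big(\sqrt{\textstyle\prod_{j'}\Lambda_{j'}}-1\Big)^2\Big].$$
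Apply (5) to the first term and Lemma 5 to the second. Since $w_jr_j=w_{j'}$ for each child, (6) follows.

Let $H_i$ be the Hellinger distance between the laws of $\tau_i$ under the null law and under the modified planting of row i. The trees of the forest are also independent given $\tau$. Applying Lemma 5 to the roots and then iterating (6),
$$H_i^2\le12\sum_{j\text{ root}}a_j\le2K'\sum_j24^{\mathrm{depth}(j)}J_{ij}. \tag{7}$$

**Step 4: Summing over rows.** Fix a depth t, and let A denote all columns of smaller depth. For a node j of depth t, the entry $Z_{ij}$ is independent of A, and A includes $A_j$. Hence $J_{ij}\le\mathcal I(Z_{ij};\tau_i\mid A)$.

The remaining entries of row i are independent given A, so the sum of these informations over the nodes of depth t is at most $\mathcal I(Z_i;\tau_i\mid A)$. Lemma 4, applied conditionally on A, now gives
$$\sum_i\ \sum_{\mathrm{depth}(j)=t}J_{ij}\le T\ln2.$$
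Substituting into (7),
$$\sum_iH_i^2\le2\ln2\cdot\tfrac{24}{23}\cdot48^DKT\le81^DKT.$$

Under the null law, the probabilities that the individual rows are requested before the stop sum to at most V. The modified planting of row i raises its probability by at most $H_i$. The success probability is therefore at most
$$\varepsilon(K)+\frac Vn+\frac1n\sum_iH_i\ \le\ \varepsilon(K)+\frac Vn+9^D\sqrt{\frac{KT}n}.$$
This proves Lemma 1. □
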